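# Threshold Schedules and the Guaranteed Error Correction Capability of LDPC Codes and GLDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel bit flipping on $\gamma$-left regular LDPC codes, $\gamma\ge4$, is studied when the flipping threshold follows a fixed schedule. The schedule is deterministic, is common to all variable nodes, and depends only on $\gamma$. It is shown that a suitable aperiodic schedule overcomes the limits that Chilappagari, Nguyen, Vasić and Marcellin found for the majority threshold. An expansion factor of $2\gamma/3$ suffices in place of $3\gamma/4$. Conversely, for every factor below $(2\gamma-2)/3$ there are regular expanders on which a constant number of errors survives every sequence of thresholds. For fixed $\gamma$ and girth $2g$, the guarantee is within a factor $O(g)$ of the Moore bound for degree $\lceil2\gamma/3\rceil$, in place of degree $\gamma/2$. For $\gamma=4$ it is exponential in $g$, whereas the majority threshold can fail on $g$ errors. For $\gamma=4,5$, cage graphs of the same degree defeat all thresholds of at least two. For generalized LDPC codes with a $t$-error-correcting sub-code, the guarantee has order $(\lfloor(4\gamma-3)/5\rfloor t)^{g/2}$ for fixed $\gamma$ and $t$.

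**Index Terms:** Low-density parity-check codes, bit flipping, threshold schedules, trapping sets, girth, expansion

## I. Introduction

Bit flipping is the simplest decoder for low-density parity-check (LDPC) codes [1]. Each variable node stores one bit and flips it when enough of its checks are unsatisfied. Usually "enough" means more than half, and we call this the majority rule. Zyablov and Pinsker [2] proved that bit flipping corrects a linear number of errors in almost all regular codes of column weight $\gamma\ge5$. Sipser and Spielman [3] showed that the majority rule does so whenever the Tanner graph expands by more than $3\gamma/4$. Burshtein [4] treated random codes with $\gamma=4$.

Chilappagari, Nguyen, Vasić and Marcellin [5] asked what column weight and girth alone guarantee. Let $n_0(d,g)$ be the Moore bound and $n_c(d,g)$ the order of a $(d,g)$-cage. They proved that at girth $2g$ the majority rule corrects every pattern of weight less than $n_0(\gamma/2,g)/2$. They also built trapping sets of size $n_c(\lceil\gamma/2\rceil,g)$, which for even $\gamma$ expand by exactly $3\gamma/4$. They obtained corresponding bounds for the generalized LDPC (GLDPC) codes of Tanner [6].

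Later, Santini *et al.* [7] improved the guarantee for girth at most eight. Nguyen *et al.* [8] raised it for certain column-weight-three codes by storing a second bit at each node. Random flips [9], [10] and changes of threshold [11] help decoders leave trapping sets in simulations. Viderman [12] decoded at any expansion factor above $2\gamma/3-1/6$ with a different algorithm, which marks a superset of the errors as erased. The decoders of [13], [14], [15] try several flipping rules and compare the outcomes, or flip with a probability proportional to the votes received. The linear programming decoder corrects on the order of $(\gamma-1)^{g/2}$ errors [16], at a much higher cost. To our knowledge, the exponent in [5] is still the best published girth guarantee for a decoder that stores one bit per node.

In this paper we keep that decoder and let its threshold depend on the round number. There is no randomness, no feedback from the syndrome and no backtracking. We prove the following for $\gamma\ge4$.

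1. Expansion by $2\gamma/3$ suffices (Theorem 1). The factor in that theorem is within $1/2$ of the best possible, even if the thresholds are chosen with knowledge of the error pattern (Theorem 5).
2. The degree $\gamma/2$ in the Moore bound can be raised to $\lceil2\gamma/3\rceil$, at the cost of a factor $O(g)$ for fixed $\gamma$ (Theorem 2). No sequence of thresholds of at least two is guaranteed to correct $n_c(\gamma-1,g)$ errors (Theorem 4). The two degrees agree for $\gamma=4,5$.
3. For GLDPC codes with a $t$-error-correcting sub-code, the guarantee has order $\Lambda^{g/2}$, where $\Lambda=\lfloor(4\gamma-3)/5\rfloor t$ (Theorem 6). The corresponding base in [5] is $\gamma t/(t+1)-1$.

Our approach has two steps: (a) we confine the errors to a small set, whatever the order of the thresholds, and (b) we show that every pattern inside this set is corrected by some finite word of thresholds. A schedule containing every word then corrects them all. Step (a) adapts the counting in [3] and [12]. Step (b) uses averaging arguments related to those in [14], [15] and to the tree bound for pseudocodewords [17]. The combination follows the familiar arguments for synchronizing words and universal traversal sequences [18].

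Section II fixes the notation. Section III proves the guarantees and bounds the number of rounds. Section IV constructs uncorrectable patterns. Section V treats GLDPC codes, and Section VI states what remains open.

## II. Preliminaries

This section describes the decoder and collects the known results that we use.

### A. Graph Theory Notation

A Tanner graph is a simple bipartite graph with variable nodes and check nodes. It is $\gamma$-left regular if all variable nodes have degree $\gamma$, and $(\gamma,\rho)$-regular if, in addition, all checks have degree $\rho$. We write $N(\cdot)$ for the set of neighbors. The subgraph induced by a set $S$ of variable nodes has node set $S\cup N(S)$. A walk is non-backtracking if it never reverses the edge just used.

Throughout, $G$ is a $\gamma$-left regular Tanner graph with $\gamma\ge4$. When its girth is assumed to be at least $2g$, we take $g\ge3$ and put
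$$r=\lfloor(g-1)/2\rfloor .$$
Since $4r<2g$, distinct non-backtracking walks of at most $2r$ edges from a given node have distinct endpoints.

### B. Decoding Algorithms

A variable node is *corrupt* if its value differs from the transmitted one. A *pattern* is a set of corrupt nodes. A *schedule* is a sequence $\theta_1,\theta_2,\dots$ of positive integers.

**Parallel Bit Flipping with a Schedule**

- In round $s$, simultaneously flip all variable nodes that have at least $\theta_s$ unsatisfied checks.
- Stop when every check is satisfied.

A pattern is *corrected* if it eventually becomes empty.

**Definition 1.** A schedule is *$b$-universal* if its entries lie in $\{b,\dots,\gamma\}$ and every finite word over this alphabet occurs in it as a block of consecutive entries.

For an explicit example, list all words in order of length and concatenate them.

### C. Expansion and the Moore Bound

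**Definition 2.** A Tanner graph is an *$(m,\beta)$-expander* if $|N(S)|>\beta|S|$ for every set $S$ of variable nodes with $1\le|S|\le m$.

For real $\delta\ge2$ the Moore bound is
$$n_0(\delta,2j+1)=1+\delta\sum_{i=0}^{j-1}(\delta-1)^i,\qquad n_0(\delta,2j)=2\sum_{i=0}^{j-1}(\delta-1)^i .$$
We use four known facts.

**(F1)** [5] If $G$ has girth at least $2g$, then every nonempty set $S$ of fewer than $n_0(\delta,2r+1)$ variable nodes satisfies $|N(S)|>(\gamma-\delta/2)|S|$.

Indeed, for each check in $N(S)$, join one of its neighbors in $S$ to the others. This gives a graph on $S$ with $\gamma|S|-|N(S)|$ edges and girth at least $g$. By the theorem of Alon, Hoory and Linial [19], average degree at least $\delta$ would force $|S|\ge n_0(\delta,2r+1)$.

**(F2)** [20] A bipartite graph with minimum degree at least two, girth at least $2g$ and average degrees $d_L,d_R$ has at least $\sum_{i=0}^{g-1}(d_R-1)^{\lceil i/2\rceil}(d_L-1)^{\lfloor i/2\rfloor}$ left nodes.

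**(F3)** [21, Ch. 8] For $\beta<\gamma-1$ and $\Delta\ge2$, there are $\alpha>0$ and $(\gamma,\Delta)$-regular $(\alpha n,\beta)$-expanders with arbitrarily large numbers $n$ of variable nodes.

**(F4)** Every finite graph has finite covers of arbitrarily large girth. In particular, there are $(\gamma,\Delta)$-regular graphs of arbitrarily large girth.

## III. Column Weight, Girth and Threshold Schedules

In this section we first show how to confine the errors, and then prove the two main theorems. We set
$$b=\lfloor\gamma/3\rfloor+1,\qquad d=\gamma+1-b=\lceil2\gamma/3\rceil,$$
and
$$\beta_\gamma=\begin{cases}2\gamma/3-1/6,&\gamma\equiv1\pmod3,\\ 2\gamma/3,&\text{otherwise.}\end{cases}$$
Note that $2\le b\le d\le2b$ and $b-1\le\gamma-\beta_\gamma<b$.

### A. Definitions

**Definition 3.** A set $U$ of variable nodes is *closed* if every variable node outside $U$ has fewer than $b$ neighbors in $N(U)$.

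If all corrupt nodes lie in a closed set, they still do after any round with threshold at least $b$.

**Lemma 1.** Let $G$ be an $(m,\beta)$-expander, where $m$ is a positive integer and $\sigma=(\beta+b-\gamma)/b>0$. Every set $A$ with $1\le|A|\le\sigma m$ lies in a closed set $U$ with $|U|<|A|/\sigma$.

*Proof.* Start from $S=A$. As long as possible, add a variable node that has at least $b$ neighbors in $N(S)$. Each addition brings at most $\gamma-b$ new checks, so
$$|N(S)|\le\gamma|A|+(\gamma-b)(|S|-|A|).$$
If $|S|\le m$, comparison with $|N(S)|>\beta|S|$ gives $|S|<|A|/\sigma\le m$. Hence the process never reaches size $m$, and it ends in a closed set of the stated size. ∎

**Lemma 2.** Let $U$ be closed. Suppose that each pattern inside $U$ is corrected by some finite word over $\{b,\dots,\gamma\}$. Then every $b$-universal schedule corrects every pattern inside $U$.

*Proof.* List the subsets of $U$ as $B_1,\dots,B_q$. Choose words $w_1,\dots,w_q$ in turn so that $w_i$ corrects the pattern obtained by applying $w_1\cdots w_{i-1}$ to $B_i$. The empty pattern never changes, so $w_1\cdots w_q$ corrects every subset of $U$. This word occurs in the schedule, and the pattern lies inside $U$ when it begins. ∎

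### B. The Main Theorems

**Theorem 1.** Let $G$ be an $(m,\beta)$-expander with $m$ a positive integer and $\beta\ge\beta_\gamma$. Then every $b$-universal schedule corrects all patterns of weight at most $(\beta+b-\gamma)m/b$.

*Proof.* By Lemma 1, the pattern lies in a closed set $U$ with $|U|<m$. Put
$$\phi(u)=\max\{u-(\gamma-\beta_\gamma),\,0\}.$$
The formula $\Pr(\theta\le u)=\phi(u)/\beta_\gamma$, for integers $u\le\gamma$, defines a distribution on $\{b,\dots,\gamma\}$. We need the following lemma.

**Lemma 3.** Let $A'$ be obtained from a pattern $A$ by one round with this random threshold. Let $C$ be the set of correct nodes with at least $b$ unsatisfied checks, and let $S=A\cup C$. Then
$$\beta_\gamma\,\big(|A|-\mathbb E|A'|\big)\ge|N(S)|-\beta_\gamma|S| .$$

*Proof.* Let $u_v$ be the number of unsatisfied checks of $v$. The left side equals $\sum_{v\in A}\phi(u_v)-\sum_{v\in C}\phi(u_v)$.

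Every integer $u$ satisfies
$$2\phi(u)\ge u+\gamma-2\beta_\gamma. \tag{1}$$
If $\beta_\gamma=2\gamma/3$, the right side is $u-\gamma/3\le\phi(u)$. If $\gamma=3j+1$, the right side is $u-j$. This is nonpositive for $u\le j$, and at most $2u-2j-1=2\phi(u)$ for $u\ge j+1$.

At least $2|N(A)|-\gamma|A|$ checks have exactly one neighbor in $A$, and these are unsatisfied. Summing (1) over $A$ therefore gives
$$\sum_{v\in A}\phi(u_v)\ge|N(A)|-\beta_\gamma|A| .$$
A node $v\in C$ has at most $\gamma-u_v=\beta_\gamma-\phi(u_v)$ checks outside $N(A)$. Hence
$$\sum_{v\in C}\phi(u_v)\le\beta_\gamma|C|-|N(S)|+|N(A)| .$$
Subtracting proves the lemma. ∎

For a nonempty $A\subseteq U$ we have $S\subseteq U$, so the bound in Lemma 3 is positive. Some threshold in $\{b,\dots,\gamma\}$ thus reduces the weight of $A$. Repeating this, we obtain a word that corrects $A$. The theorem follows from Lemma 2. ∎

Theorem 1 and (F1) already give a girth bound with degree $2\gamma/3$. Using the girth directly in step (b) raises the degree to $d$.

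**Theorem 2.** Let $G$ have girth at least $2g$, and let $2\le\delta\le d$ with $\delta<2b$. Then every $b$-universal schedule corrects all patterns of weight at most
$$\Big(1-\frac{\delta}{2b}\Big)\big(n_0(\delta,2r+1)-1\big). \tag{2}$$

*Proof.* By (F1), Lemma 1 applies with $m=\lceil n_0(\delta,2r+1)\rceil-1$ and $\sigma=1-\delta/(2b)$. The pattern therefore lies in a closed set $U$ with $|U|<n_0(d,2r+1)$. We need the following lemma.

**Lemma 4.** Let $U$ be a nonempty closed set with $q=(|U|-1)/(n_0(d,2r+1)-1)<1$. Draw the thresholds independently and uniformly from $\{b,\dots,d\}$. Then any pattern inside $U$ survives $s$ rounds with probability at most $|U|\,q^{\lfloor s/r\rfloor}$.

*Proof.* Say that a check $c$ *misleads* its neighbor $v$ if $v$ is correct and $c$ is unsatisfied, or if $v$ is corrupt and $c$ is satisfied. In either case $c$ has a corrupt neighbor other than $v$.

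Suppose that $j$ checks mislead $v$. A correct $v$ becomes corrupt exactly when $j\ge\theta$. A corrupt $v$ stays corrupt exactly when $j\ge\gamma+1-\theta$. Since $b+d=\gamma+1$, the variables $\theta$ and $\gamma+1-\theta$ have the same distribution. So in both cases $v$ is corrupt after the round with probability $\psi(j)=\Pr(\theta\le j)$.

Now $\psi(j)=(j-b+1)/(d-b+1)$ for $b\le j\le d$. It is $0$ for smaller $j$ and $1$ for larger $j$. Since $b\ge2$,
$$d\,\psi(j)\le j,\qquad(d-1)\,\psi(j)\le\max\{j-1,0\}.$$
The last quantity is at most the number of misleading checks left after any one check is omitted.

Let $p_s(v)$ be the probability that $v$ is corrupt after $s$ rounds. Taking expectations, we get
$$d\,p_{s+1}(v)\le\sum_{c\in N(v)}\ \sum_{w\in N(c)\setminus\{v\}}p_s(w), \tag{3}$$
and, for every $c_0\in N(v)$,
$$(d-1)\,p_{s+1}(v)\le\sum_{c\in N(v)\setminus\{c_0\}}\ \sum_{w\in N(c)\setminus\{v\}}p_s(w). \tag{4}$$

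Apply (3) at $v$. Then apply (4) repeatedly, each time omitting the check through which the current node was reached. For $1\le i\le r\le s$ this gives
$$d(d-1)^{i-1}p_s(v)\le\sum_{w\in L_i}p_{s-i}(w), \tag{5}$$
where $L_i$ is the set of endpoints of the non-backtracking walks of $2i$ edges from $v$. By the girth condition no endpoint is counted twice, and $\{v\},L_1,\dots,L_r$ are disjoint.

Let $P_s=\max_vp_s(v)$. All the probabilities vanish outside $U$. Summing (5) over $i$ for a node $v\in U$ that attains $P_s$, we find
$$\big(n_0(d,2r+1)-1\big)P_s\le(|U|-1)\max_{1\le i\le r}P_{s-i}.$$
By induction $P_s\le q^{\lfloor s/r\rfloor}$, and a union bound over $U$ proves the lemma. ∎

For large $s$ the bound in Lemma 4 is less than one. Each pattern inside $U$ is therefore corrected by some word, and Lemma 2 completes the proof. ∎

**Corollary 1.** At girth at least $2g$, every $b$-universal schedule corrects all patterns of weight at most
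$$\frac{n_0(d,2r+1)-1}{2b}\quad\text{if }\gamma\not\equiv2\ (\mathrm{mod}\ 3),\qquad\frac{n_0(d,2r+1)-1}{3br}\quad\text{if }\gamma\equiv2\ (\mathrm{mod}\ 3).$$

*Proof.* In the first case $d\le2b-1$, and we take $\delta=d$. In the second case $d=2b\ge4$, and we take $\delta=d-1/r$. Then $1-\delta/(2b)=1/(2br)$, and
$$\frac{n_0(\delta,2r+1)-1}{n_0(d,2r+1)-1}\ge\Big(1-\frac1{r(d-1)}\Big)^r\ge\frac23 .\qquad∎$$

*Remark:* For $\gamma=4$ the guarantee is $3(2^r-1)/4$. It exceeds the size $g$ of the trapping set in [5] for all $g\ge9$.

For $\gamma=5,6$ the guarantee is $\Omega(3^{g/2}/g)$. The trapping sets of [5] have size $n_c(3,g)$, which is at most $2^{(3/4+o(1))g}$ for infinitely many $g$ [22]. Since $3^{1/2}>2^{3/4}$, the new lower bound exceeds the old upper bound exponentially for those $g$.

For every fixed $\gamma\ge7$ the guarantee is exponentially larger than the Moore bound for the cages used in [5].

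### C. The Number of Rounds

The word in Lemma 2 may be very long. With a little slack, much faster schedules exist.

**Theorem 3.**

(a) There is a schedule, depending only on $\gamma$, with the following property. Under the hypotheses of Theorem 2, it corrects every pattern whose weight $k$ is at most half of (2) within $O(k'\log^2(2k'))$ rounds, where $k'=k/(1-\delta/(2b))$.

(b) For each $\epsilon>0$ there is a schedule, depending only on $\gamma$ and $\epsilon$, that achieves the guarantee of Theorem 1 whenever $\beta\ge\beta_\gamma+\epsilon$. It takes $O(k\log(2k))$ rounds on a pattern of weight $k$.

The implied constants depend only on $\gamma$ and, in (b), on $\epsilon$.

*Proof.* Let $U$ be the closed set given by Lemma 1 for the pattern $A$, let $u=|U|$, and let $H$ be its induced subgraph. Then $H$ is a $\gamma$-left regular Tanner graph, and decoding in $G$ coincides with decoding in $H$. Up to isomorphism there are at most $2^u(\gamma u)^{\gamma u}$ pairs $(H,A)$ with $u$ variable nodes. Put $i_u=3u+\lceil\gamma u\log_2(\gamma u)\rceil$.

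In case (a), $u<k'\le n_0(d,2r+1)/2$. Let $r_u$ be the least positive integer with $n_0(d,2r_u+1)\ge2u$. Then $r_u\le r$ and $r_u\le\log_2(2u)$. Draw the schedule as in Lemma 4, and apply that lemma with $r_u$ in place of $r$. Each pair of girth at least $4r_u+2$ survives $i_ur_u$ rounds with probability at most $u2^{-i_u}$.

In case (b), $u=O(k)$ and $H$ is a $(u,\beta_\gamma+\epsilon)$-expander. Draw the thresholds independently as in Lemma 3. Each round multiplies the expected weight by at most $1-\epsilon/\gamma$. So each such pair survives $\lceil\gamma i_u/\epsilon\rceil$ rounds with probability at most $u2^{-i_u}$.

In either case, the probability that some pair of some size exceeds its time limit is at most $\sum_{u\ge1}u4^{-u}=4/9$. Any schedule outside this event has the required property. ∎

For column weight four, a schedule of period two already gives exponential growth, with a smaller exponent.

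**Proposition 1.** If $\gamma=4$ and the girth is at least $2g$, the schedule $2,3,2,3,\dots$ corrects all patterns of weight at most $2^{\lfloor r/2\rfloor}/4$.

*Proof.* By (F1) with $\delta=3$ and Lemma 1, the errors stay in a set of fewer than $2^{\lfloor r/2\rfloor}$ nodes. Suppose that the set $Y$ of nodes that are corrupt infinitely often is nonempty. From some round on, all corrupt nodes lie in $Y$. Let $H$ consist of $Y$ and the checks with at least two neighbors in $Y$. A node needs at least two misleading checks to be corrupt after a round, so $H$ has minimum degree at least two.

Suppose that $H$ has a path $v,c,w$, with $c$ a check, whose three nodes all have degree two. Then $v$ has at most two misleading checks, and it has two only if $w$ is corrupt. The same holds with $v$ and $w$ exchanged. After a round with threshold $2$, at most one of them is corrupt. After the next round, with threshold $3$, neither is. They then stay correct forever, a contradiction.

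Hence a non-backtracking walk in $H$ that ends at a variable node has at least two extensions by four edges. This gives $2^{\lfloor r/2\rfloor}$ walks of at most $2r$ edges from one node, with distinct endpoints in $Y$. That is impossible. ∎

## IV. Cage Graphs and Uncorrectable Patterns

In this section we construct patterns that survive every sequence of thresholds from a given range. The bounds thus apply also to common thresholds that are random or chosen adaptively. We begin with a way to embed a small graph in a regular code.

**Definition 4.** Let $H$ be $\gamma$-left regular with all check degrees less than $\rho$, and let $\Delta=\sum_c(\rho-\deg c)$. Let $K$ be a $(\gamma,\Delta)$-regular Tanner graph. The graph $K[H]$ is obtained by replacing each check of $K$ with a copy of $H$, and distributing its $\Delta$ edges so that every check of the copy has degree $\rho$.

**Lemma 5.** The graph $K[H]$ is $(\gamma,\rho)$-regular and has the following properties.

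(a) A variable node outside a copy of $H$ is adjacent to at most one check of that copy.

(b) Its girth is at least the smaller of the girths of $K$ and $H$.

(c) Suppose that $K$ is an $(m,\beta)$-expander and that $|N_H(S)|-1>\beta|S|$ for every nonempty set $S$ of variable nodes of $H$. Then $K[H]$ is an $(m,\beta)$-expander.

*Proof.* Part (a) holds because $K$ is simple. For (b), a cycle that does not lie in one copy contracts to a closed trail of $K$ of no greater length.

For (c), let $S$ consist of a set $T$ of variable nodes of $K$ and of sets $S_i$ in the copies. A copy that is adjacent to $T$ and has $S_i=\emptyset$ contributes at least one check to $N(S)$. Hence
$$|N(S)|\ge|N_K(T)|+\sum_{i:\,S_i\ne\emptyset}\big(|N_H(S_i)|-1\big)>\beta|S| .\qquad∎$$

The first bound uses the cage construction of [5] with a different degree.

**Theorem 4.** Let $2\le h\le\gamma-1$, $g\ge3$ and $\rho\ge3$. There is a $(\gamma,\rho)$-regular code of girth at least $2g$ with a pattern of weight $n_c(\gamma+1-h,g)$ that is unchanged by every threshold of at least $h$.

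*Proof.* Take the vertices of a $(\gamma+1-h,g)$-cage as variable nodes and its edges as checks. Give each variable node $h-1$ further checks of its own, and call the result $H$. Take $K$ of girth at least $2g$, and corrupt the variable nodes of one copy of $H$ in $K[H]$. Each of them has $h-1$ unsatisfied checks. By Lemma 5(a), every other node has at most one. ∎

*Remark:* The choice $h=b$ shows that the schedules of Theorem 2 can fail on $n_c(d,g)$ errors. For $\gamma=4,5$ we have $b=2$, so this limit applies to all sequences of thresholds of at least two. A larger exponent for such sequences would therefore improve the Moore bound for cubic or quartic cages exponentially.

A fixed point of this kind is broken by a low enough threshold. To defeat all thresholds, we use a pair of patterns that can only turn into each other.

**Theorem 5.** Let $0<\beta<\beta_\gamma-1/2$. There are constants $\rho$, $k$ and $\alpha>0$, and $(\gamma,\rho)$-regular $(\alpha n,\beta)$-expanders of arbitrarily large length $n$, each with a pattern of weight $k$ that no sequence of thresholds corrects. For $\gamma=4$ the same holds for every $\beta<\beta_4=5/2$ if the threshold $1$ is excluded.

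*Proof.* Let $a=\lfloor(\gamma-1)/3\rfloor$. Take a $(\gamma-a)$-regular graph with vertex set $X$ and edge set $Y$, where $|Y|$ is even. Two disjoint complete graphs will do. Form a Tanner graph with variable nodes $X\cup Y$ and three types of checks.

- **Type I.** For each edge $y=xx'$, one check is adjacent to $x$, $x'$ and $y$.
- **Type II.** Each $x\in X$ receives $a$ further checks. The $a$ checks of one chosen vertex are also joined to all of $Y$.
- **Type III.** Each $y\in Y$ receives $\gamma-a-1$ checks of its own.

This graph is $\gamma$-left regular, and every check has odd degree. Let $H$ be a finite cover of girth at least $2g$, with $g$ to be chosen. We keep the names $X$, $Y$ and the types for their preimages.

*Decoding in $H$.* If the pattern is $X$, exactly the checks of type II are unsatisfied. Every variable node has $a$ of them. If the pattern is $Y$, exactly the checks of types I and III are unsatisfied. Every variable node has $\gamma-a$ of them. In either case a round flips all variable nodes or none. The pattern thus remains $X$ or $Y$ forever.

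*Expansion of $H$.* Count the checks of $S\cap X$ and the type III checks of $S\cap Y$. This gives
$$|N_H(S)|\ge\frac{\gamma+a}{2}|S\cap X|+(\gamma-a-1)|S\cap Y|\ge\Big(\beta_\gamma-\frac12\Big)|S| .$$
Choose $g$ with $\beta+1/g<\beta_\gamma-1/2$. Then $|N_H(S)|-1>\beta|S|$ whenever $|S|\ge g$. A smaller nonempty set induces a forest, so it satisfies $|N_H(S)|-1\ge(\gamma-1)|S|>\beta|S|$.

*Embedding.* Let $\rho$ be odd and larger than all check degrees of $H$. Every $\rho-\deg c$ is then even, and so is $\Delta$. By (F3), take a $(\gamma,\Delta)$-regular $(m,\beta+1/2)$-expander $K_0$, with $m$ proportional to its length.

Delete one check of $K_0$ and split its neighbors into equal halves $P$ and $Q$. Take two copies of what remains. Add a check $z_P$ adjacent to both copies of $P$, and a check $z_Q$ adjacent to both copies of $Q$. The resulting graph $K$ is $(\gamma,\Delta)$-regular.

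A set inside one copy has at least as many neighbors in $K$ as in $K_0$. A set $T$ with $|T|\le m$ and nonempty parts $T_1,T_2$ in the two copies satisfies
$$|N_K(T)|\ge|N_{K_0}(T_1)|+|N_{K_0}(T_2)|-1>(\beta+1/2)|T|-1\ge\beta|T| .$$
So $K$ is an $(m,\beta)$-expander. By Lemma 5(c), so is $K[H]$, whose length is a constant multiple of that of $K_0$.

In forming $K[H]$, treat the two copies identically. At $z_P$ and $z_Q$, attach the two copies of each variable node to the same check. Exchanging the copies is then an automorphism of $K[H]$. It fixes every node of the copy $H_P$ that replaces $z_P$.

Corrupt the set $X$ of $H_P$. The pattern stays invariant under the automorphism in every round. The outside neighbors of each check of $H_P$ are therefore corrupt in pairs, and they do not affect its parity. Decoding on $H_P$ proceeds as in $H$, so the pattern is never corrected.

For the last statement, let $H$ be the graph in the proof of Theorem 4 with $\gamma=4$ and $h=2$. It satisfies $|N_H(S)|\ge5|S|/2$. For large $g$, Lemma 5(c) applies as above, with $K$ given directly by (F3). The pattern of Theorem 4 is unchanged by every threshold of at least two. ∎

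## V. Generalized LDPC Codes

In this section we extend the girth bound to GLDPC codes, and then exhibit a trapping set with the same degrees.

### A. Decoding Algorithm

Each check now imposes a linear sub-code of length $\rho$ and minimum distance at least $2t+1$, where $t\ge1$. As in [5], a check decodes its neighbors to the nearest codeword and sends a flip message to each position that differs. It sends nothing if there is a tie. In round $s$, a variable node flips if it receives at least $\theta_s$ messages. A check with at most $t$ corrupt neighbors sends messages to exactly those neighbors.

Errors spread less easily here, so lower thresholds can be used. In this section we set
$$b=\Big\lceil\frac{\gamma+3}5\Big\rceil,\qquad d=\gamma+1-b,\qquad\Lambda=(d-1)t=\Big\lfloor\frac{4\gamma-3}5\Big\rfloor t .$$
Again $2\le b\le d$. We now call $U$ *closed* if every variable node outside $U$ is adjacent to fewer than $b$ checks that have more than $t$ neighbors in $U$. Thresholds of at least $b$ keep the errors inside such a set, so Lemma 2 still holds.

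### B. Girth and Error Correction Capability

**Theorem 6.** For a GLDPC code with column weight $\gamma\ge4$ and girth at least $2g$, every $b$-universal schedule corrects all patterns of weight less than $\Lambda^r/(4t+1)$.

*Proof.* We first confine the errors.

**Lemma 6.** Every set of $k<\Lambda^r/(4t+1)$ variable nodes lies in a closed set of fewer than $\Lambda^r$ nodes.

*Proof.* Add nodes that violate closedness, one at a time. Suppose that we reach a set $S$ of size $n_1=\Lambda^r$. Consider the bipartite graph between $S$ and the checks with at least $t+2$ neighbors in $S$. Let it have $n_2$ checks and $E$ edges.

Each added node has $b$ checks that already had $t+1$ neighbors in the set. Hence
$$E\ge(t+1)n_2+b'n_1,\qquad\text{where } b'=b\Big(1-\frac k{n_1}\Big)>\frac{4tb}{4t+1}>1 .$$
In particular $E>n_1+n_2$. Put $z=n_2/n_1$ and $\Pi=(E/n_1-1)(E/n_2-1)$. By the inequality of arithmetic and geometric means,
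$$\begin{aligned}\Pi&\ge\big((t+1)z+b'-1\big)\big(t+b'/z\big)\\&\ge(2t+1)b'-t+2\sqrt{t(t+1)b'(b'-1)}\\&\ge(4t+1)b'-3t>(4b-3)t\ge\Lambda .\end{aligned}$$
The last step uses $5b\ge\gamma+3$.

Now repeatedly delete nodes of degree at most one. This preserves $E>n_1+n_2$, so the graph stays nonempty. It also does not decrease
$$\Pi=\frac{E-n_1}{n_2}\cdot\frac{E-n_2}{n_1}.$$
Indeed, deleting an isolated node increases both fractions. Deleting a leaf leaves one fraction unchanged and subtracts one from the numerator and denominator of the other, which exceeds one.

By (F2), the remaining graph has at least $\Pi^r>\Lambda^r$ variable nodes, a contradiction. ∎

Let $U$ be this closed set, and draw the thresholds independently and uniformly from $\{b,\dots,d\}$. A check now misleads $v$ if it sends a flip message to a correct $v$, or none to a corrupt $v$. This requires at least $t$ corrupt neighbors other than $v$. So after $s$ rounds, $c$ misleads $v$ with probability at most $t^{-1}\sum_{w\in N(c)\setminus\{v\}}p_s(w)$.

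The derivation of (4) therefore gives the same inequality with $\Lambda$ in place of $d-1$. Applying it $r$ times along non-backtracking walks yields $\Lambda^rp_{s+r}(v)\le\sum_wp_s(w)$. Every $r$ rounds thus multiply the expected weight by at most $|U|/\Lambda^r<1$. Each pattern inside $U$ is corrected by some word, and Lemma 2 applies. ∎

### C. Trapping Sets

Let $n_c(d,t+1,2g)$ be the least number of left nodes in a $(d,t+1)$-regular bipartite graph of girth at least $2g$.

**Theorem 7.** For every sub-code of minimum distance exactly $2t+1$, there is a GLDPC code of column weight $\gamma$ and girth at least $2g$ with a pattern of weight $n_c(d,t+1,2g)$ that is unchanged by every threshold of at least $b$.

*Proof.* Take an extremal $(d,t+1)$-regular graph and give each variable node $b-1$ checks of its own. Embed the result $H$ in $K[H]$, where $K$ has girth at least $2g$, and corrupt one copy. At each check with $t+1$ corrupt neighbors, place these neighbors inside the support of a sub-codeword of weight $2t+1$.

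Such a check decodes to that sub-codeword and sends flip messages only to correct nodes. Each corrupt node therefore receives $b-1$ messages. By Lemma 5(a), each correct node receives at most one. ∎

*Remark:* For fixed $\gamma$ and $t$, the Moore bound (F2) for this trapping set has order $\Lambda^r$, as does the guarantee of Theorem 6. For $4\le\gamma\le7$ we have $b=2$, so Theorem 7 covers all sequences of thresholds of at least two. For comparison, the trapping sets of the majority rule in [5] have a Moore bound of order $((\lceil\gamma/2\rceil-1)t)^r$.

## VI. Concluding Remarks

We showed that the factor $3\gamma/4$ and the cages of degree $\lceil\gamma/2\rceil$ are limits of the majority threshold, and that a fixed schedule overcomes them. For a threshold common to all nodes, the critical expansion factor lies between $\beta_\gamma-1/2$ and $\beta_\gamma$. It is exactly $5/2$ for column weight four and thresholds of at least two.

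The gain in the girth bound is in the exponent, and at small girth the bounds of [5] and [7] can be better. Two questions remain open. First, for $\gamma\ge6$ and thresholds of at least two, we have not determined the best degree in the girth bound: our guarantee has degree $\lceil2\gamma/3\rceil$ and our trapping sets have degree $\gamma-1$. Second, our bound on the number of rounds is nearly linear in the number of errors, whereas the majority rule needs only logarithmically many on its expanders [3]. We do not know whether a schedule of constant period can achieve the same guarantees in logarithmically many rounds.
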